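# Pareto Sets under Adaptive Smoothed Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothed analysis of integer optimization assumes that the coefficients are perturbed independently. We ask what remains true against the *adaptive* smoothed adversary of Haghtalab, Roughgarden and Shetty, which chooses the distribution of each item, with density at most $1/\sigma$, after seeing the earlier items. The answer depends on the feasible set.

- **Knapsack stays easy.** With $n$ items and $d$ profits per item, the expected number of Pareto-optimal solutions is $(2n/\sigma)^{O(d^3)}$ against every adaptive $\sigma$-smooth adversary. For fixed $d$, the Nemhauser–Ullmann algorithm therefore runs in expected polynomial time.
- **Random knapsack has no hard subinstance.** The first result follows from a stronger one. Given $N$ items with arbitrary weights and uniformly random profits, with high probability all $2^N$ subsets of the items simultaneously have Pareto sets of size $N^{O(d^3)}$.
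- **The general theory fails.** Knapsack with a conflict forest has a pseudopolynomial algorithm, and hence polynomial smoothed complexity under independent perturbations. An adaptive $n^{-2}$-smooth adversary can give it $2^{\Omega(\sqrt n)}$ Pareto-optimal solutions. No polynomial-time algorithm solves it against such adversaries unless $\mathsf{NP}=\mathsf{RP}$.

## 1 Introduction

**Smoothed integer optimization.** A knapsack solution is Pareto optimal if no other solution is at least as light and at least as profitable, with one of the comparisons strict. The algorithm of Nemhauser and Ullmann [NU69] solves knapsack by maintaining these solutions as the items are added one by one. In the worst case there are $2^n$ of them. Beier and Vöcking [BV04] showed that their expected number is polynomial when the profits are independent and have bounded densities.

That result grew into a theory in which the combinatorial structure of the problem hardly matters. The bound on the Pareto set holds for every feasible set in $\{0,1\}^n$ [BRV07] and every fixed number of objectives [RT09, MO11, BR15]. Moreover, a binary optimization problem has polynomial smoothed complexity exactly when it has a randomized pseudopolynomial algorithm [BV06, RT09].

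**Adaptive adversaries.** Items such as bids and jobs are created over time, by people who have seen the earlier ones. Each item may then carry fresh noise even though the items are far from independent. Haghtalab, Roughgarden and Shetty [HRS21] studied inputs of this kind. They showed that adaptivity costs little in online learning, in online discrepancy with isotropic inputs, and in dispersion. Their guarantees concern the quality of online decisions. We ask the corresponding question about running time:

> *Do Pareto sets stay small, and do pseudopolynomial problems stay easy, when the smoothed adversary is adaptive?*

**The difficulty.** The classical proofs fix all coefficients but one and use the randomness of the remaining one. An adaptive adversary can encode the leading digits of that coefficient in later items, so conditioning on the others may leave almost no randomness.

The coupling of [HRS21] offers another route. It places the adaptive items inside a polynomially larger independent sample, and so transfers any property that passes to subsets. However, having a small Pareto set is not such a property, since deleting items can bring dominated solutions back.

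**Our approach: bounding all subinstances at once.** We prove that a random instance has a small Pareto set *hereditarily*, meaning that no deletions, even if chosen with knowledge of all the profits, make it large. A union bound over subsets cannot show this, because the failure probability for one subset is far larger than $2^{-N}$. We use an entropy argument instead. It relies on the freedom to recombine parts of different solutions, and our hardness result shows that some such structure is necessary.

### 1.1 Overview of the Results

| | Worst case | Oblivious smoothed | Adaptive smoothed |
|---|---|---|---|
| Knapsack, Pareto set | $2^n$ | polynomial [BV04, RT09] | $(2n/\sigma)^{O(d^3)}$ (Theorem 3.1) |
| Conflict forest, Pareto set | $2^n$ | $O(n^2/\sigma)$ [BRV07] | $2^{\Omega(\sqrt n)}$ (Theorem 4.1) |
| Conflict forest, optimization | NP-hard | polynomial [BV06, PS09] | hard unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 4.1) |

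*Table 1. The number $d$ of profits is fixed in the first row and equals $1$ in the others. The adaptive lower bounds use $\sigma=n^{-2}$.*

An item has a weight $w_i\in\mathbb R$ and a profit vector $p_i\in[0,1]^d$. For a set $B$ of items and $x\in\{0,1\}^B$, write $w(x)=\sum_i x_iw_i$ and $p(x)=\sum_i x_ip_i$. A solution $y$ *dominates* $x$ if $w(y)\le w(x)$ and $p(y)\ge p(x)$ coordinatewise, with at least one inequality strict. The set of undominated solutions is $\mathrm{Par}(B)$.

**Definition 1.1 (Adaptive smooth items).** Fix probability measures $\omega_1,\dots,\omega_n$ on $\mathbb R$, and let $\mathcal U_t=\omega_t\times\mathrm{Unif}([0,1]^d)$. An *adaptive $\sigma$-smooth adversary*, having seen items $1,\dots,t-1$, chooses a distribution $\mathcal D_t\le \mathcal U_t/\sigma$. Item $t$ is then drawn from $\mathcal D_t$.

When every $\omega_t$ is uniform on $[0,1]$, this is the adversary of [HRS21] on the domain $[0,1]^{d+1}$. When the $\omega_t$ are point masses, the weights are arbitrary and unperturbed, and we get the adaptive version of the model of [BV04].

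**Knapsack.** Adaptivity costs at most a polynomial.

**Theorem 3.1** (Informal)**.** *Against every adaptive $\sigma$-smooth adversary, the expected size of the Pareto set and the expected running time of the Nemhauser–Ullmann algorithm are $(2n/\sigma)^{O(d^3)}$.*

Passing to complements of solutions gives the same bounds for $d$-dimensional knapsack with smoothed sizes. The theorem follows from our main technical result.

**Theorem 3.2** (Informal)**.** *For $N$ items with arbitrary weights and independent uniform profits, with high probability $|\mathrm{Par}(B)|\le N^{O(d^3)}$ for every $B\subseteq[N]$.*

We know of no earlier polynomial bound in either setting, even for $d=1$. The constants in our exponents are large, and we have not optimized them. The measures $\omega_t$ must be fixed in advance. This allows weights chosen adaptively from a fixed list of polynomial size, but we do not treat unperturbed weights chosen adaptively with unlimited precision.

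**General feasible sets.** In knapsack with a conflict forest, the items are the vertices of a forest and only independent sets are feasible.

**Theorem 4.1** (Informal)**.** *For knapsack with a conflict forest, an adaptive $n^{-2}$-smooth adversary can force $2^{\Omega(\sqrt n)}$ Pareto-optimal solutions, and can make optimization NP-hard under randomized reductions.*

Thus the general Pareto bound of [BRV07] is false under adaptivity. So is the characterization of [BV06], unless $\mathsf{NP}=\mathsf{RP}$. The adversary only needs to inspect the input twice.

## 2 Overview of the Techniques

### 2.1 The Coupling

We use the coupling of [HRS21, Theorem 2.1]. Since our base measure varies with time, we include the short proof by rejection sampling (see also [BDGR22]).

**Lemma 2.1** ([HRS21])**.** *For every $k\ge1$, the items $X_1,\dots,X_n$ of an adaptive $\sigma$-smooth adversary can be coupled with independent items $Z_{t,j}\sim\mathcal U_t$, for $t\in[n]$ and $j\in[k]$, so that with probability at least $1-ne^{-\sigma k}$ we have $X_t\in\{Z_{t,1},\dots,Z_{t,k}\}$ for all $t$.*

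*Proof.* In round $t$, accept each $Z_{t,j}$ independently with probability $\sigma\frac{d\mathcal D_t}{d\mathcal U_t}(Z_{t,j})\le 1$. Let $X_t$ be the first accepted item, or a fresh draw from $\mathcal D_t$ if none is accepted. Given the past, each item is accepted with probability $\sigma$, and an accepted item has law $\mathcal D_t$. ∎

### 2.2 The Entropy Framework

All entropies use natural logarithms. The *total correlation* of a random vector $x\sim\nu$ is
$$\mathrm{TC}(x)=\mathrm{TC}(\nu)=\sum_iH(x_i)-H(x).$$
It equals the minimum of $D_{\mathrm{KL}}(\nu\,\|\,\mu)$ over product measures $\mu$.

We round the profits to polynomial precision and enlarge the Pareto set to a family of *nearly optimal* solutions. The proof then sets two facts against each other.

**Nearly optimal solutions must be correlated.** They lie close to a monotone hypersurface in weight–profit space, whereas independent choices of many random items spread out in all directions. We show that the total correlation of a distribution on nearly optimal solutions is at least a fixed fraction of its entropy, up to a logarithmic term (Lemma 3.7). This must hold for distributions chosen after the profits are seen, and proving it is the main part of the work.

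**They can also be made almost independent.** Take a uniformly random nearly optimal solution with a prescribed rounded profit. Any two complementary sets of items interact only through their rounded profits and one weight inequality, so their mutual information is logarithmic (Lemma 3.8). After we condition on a random half of the items, the other half has logarithmic total correlation.

Together, these facts force the entropy to be logarithmic, so the number of solutions is polynomial.

## 3 Pareto Bounds against Smooth Adaptive Adversaries

This section proves the following two theorems.

**Theorem 3.1 (Adaptive bound).** *Fix an integer $r\ge1$. The $n$ items of any adaptive $\sigma$-smooth adversary satisfy*
$$\mathbb E\,|\mathrm{Par}([n])|^r\le(2n/\sigma)^{O(d^3)},$$
*where the implied constant depends only on $r$. The Nemhauser–Ullmann algorithm computes $\mathrm{Par}([n])$ with $(2n/\sigma)^{O(d^3)}$ arithmetic operations in expectation.*

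**Theorem 3.2 (Hereditary bound).** *Let $N\ge2$, fix $w_1,\dots,w_N\in\mathbb R$, and let $p_1,\dots,p_N$ be independent and uniform on $[0,1]^d$. For every integer $Q\ge(2N)^{1000d}$, with probability at least $1-\exp(-d\ln^2Q/10)$,*
$$\max_{B\subseteq[N]}|\mathrm{Par}(B)|\le Q^{11000d^2}.$$

Section 3.1 explains why the known bounds do not suffice, and Section 3.2 deduces Theorem 3.1 from Theorem 3.2. Sections 3.3–3.5 prove Theorem 3.2.

### 3.1 Existing Approaches and Their Reliance on Independence

The proofs in [BRV07, MO11, BR15] bound the probability that a small box of profit space contains a Pareto optimum. They identify a candidate solution from all but a few coefficients, and then use the independence of those few. As noted above, this step fails under adaptivity. It also fails for a subinstance selected after the profits are seen.

One might instead combine the concentration bounds of [RT09, BR15] with a union bound over subinstances. The true tails are too heavy for this. Take $d=1$ and $w_i=2^i$. With probability $3^{-k(k+1)/2}$, we have $p_i\in[\tfrac23 3^{i-k},3^{i-k}]$ for all $i\le k$. Each of these profits then exceeds the sum of the previous ones, so all $2^k$ subsets of the first $k$ items are Pareto optimal.

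Hence, for $2\le s\le 2^N$, a single instance has $s$ Pareto optima with probability at least $\exp(-O(\ln^2s))$. This also shows that for $d=1$ the tail in Theorem 3.2 has the best possible form.

### 3.2 Reducing Adaptivity to Subinstances via the Coupling

*Proof of Theorem 3.1, assuming Theorem 3.2.* Let $Z$ be the maximum in Theorem 3.2. Put $C=11000$ and $Q_j=2^j(2N)^{40rCd}$. Since $\ln Q_j\ge40rCd$ and $Q_{j+1}\le Q_j^2$,
$$\mathbb E Z^r\le Q_0^{rCd^2}+\sum_{j\ge0}Q_{j+1}^{rCd^2}\,Q_j^{-4rCd^2}\le Q_0^{rCd^2}+1=(2N)^{O(d^3)}.$$

Apply Lemma 2.1 with $k=\lceil 2rn/\sigma\rceil$, and let $N=nk$. Conditioned on their weights, the $N$ items $Z_{t,j}$ have independent uniform profits. When the coupling succeeds, the adaptive instance is one of their subinstances. Failure of the coupling contributes at most $ne^{-2rn}2^{rn}\le1$ to the $r$th moment. This proves the moment bound.

The algorithm obtains $\mathrm{Par}([t+1])$ from $2|\mathrm{Par}([t])|$ candidates by pairwise comparison. Every prefix of the input is itself adaptive and $\sigma$-smooth, so the case $r=2$ bounds the running time. ∎

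### 3.3 Nearly Optimal Solutions and Ambiguous Items

For the rest of Section 3 we work in the setting of Theorem 3.2. Put $L=\ln Q$. We will use $(2N)^d\le Q^{1/1000}$ and $L>1000$ without comment.

Let $a_i=\lfloor Qp_i\rfloor$, which is uniform on $\{0,\dots,Q-1\}^d$, and let $a(x)=\sum_ix_ia_i$. These sums lie in $\Gamma=\{0,\dots,NQ-1\}^d$, and $(N+1)|\Gamma|\le Q^{2d}$.

Call $x\in\{0,1\}^B$ *nearly optimal* if no $y\in\{0,1\}^B$ satisfies
$$w(y)\le w(x)\quad\text{and}\quad a(y)\ge a(x)+N\mathbf 1 .$$
Let $\mathcal N(B)$ be the set of nearly optimal solutions, and write $x_S$ for the restriction of $x$ to $S$.

**Lemma 3.3.** *For every $B\subseteq[N]$ the following hold.*

*(a) $\mathrm{Par}(B)\subseteq\mathcal N(B)$.*

*(b) If $x\in\mathcal N(B)$ and $S\subseteq B$, then $x_S\in\mathcal N(S)$.*

*(c) If $x\in\mathcal N(B)$, $a(x')=a(x)$ and $w(x')\le w(x)$, then $x'\in\mathcal N(B)$.*

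*(d) There are intervals $(I_P)_{P\in\Gamma}$ such that $x\in\mathcal N(B)$ if and only if $w(x)\in I_{a(x)}$. Every real number lies in at most $dN^dQ^{d-1}$ of them.*

*Proof.* Part (a) follows from $a(x)\le Qp(x)<a(x)+N\mathbf 1$. For (b), a witness against $x_S$, completed by $x_{B\setminus S}$, is a witness against $x$. For (c), a witness against $x'$ is also a witness against $x$.

For (d), let $W(P)=\min\{w(y):a(y)\ge P\}$, with $\min\emptyset=\infty$, and set $I_P=[W(P),W(P+N\mathbf 1))$. Every $x$ has $w(x)\ge W(a(x))$, which gives the equivalence. Since $W$ is monotone, the intervals along a chain $P,\,P+N\mathbf 1,\,P+2N\mathbf 1,\dots$ are disjoint. The chains that start at points with some coordinate below $N$ cover $\Gamma$, and there are at most $dN(NQ)^{d-1}$ of them. ∎

A *grid measure* on $B$ is a product measure on $\{0,1\}^B$ whose marginal probabilities lie in $\{\frac1{N+1},\dots,\frac N{N+1}\}$. For every product measure $\mu$ there is a grid measure $\mu'$ with
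$$\mu\le e\mu'. \tag{1}$$
Indeed, replace each marginal $q$ by $\min\{\lfloor Nq\rfloor+1,N\}/(N+1)$. This reduces the probability of either outcome by a factor of at most $1+1/N$.

Let $i\in B$, and let $\mu$ be a grid measure on $B$. We measure how well the rounded profit of a nearly optimal solution reveals whether it uses item $i$:
$$\mathrm{err}(i,B,\mu)=\min_{f:\Gamma\to\{0,1\}}\mu\{x\in\mathcal N(B):x_i\ne f(a(x))\}.$$
Item $i$ is *ambiguous* for $(B,\mu)$ if $\mathrm{err}(i,B,\mu)>Q^{-1/4}$. This event depends only on $(a_j)_{j\in B}$.

**Lemma 3.4.** *Fix $B$, $i\in B$, a grid measure $\mu$ on $B$, and all $a_j$ with $j\neq i$. Over the choice of $a_i$, item $i$ is ambiguous with probability at most $Q^{-2/5}$.*

*Proof.* Define the following kernel, which does not depend on the profits:
$$K(x,y)=\frac{\mu(x)\mu(y)}{\mu\{z:\ w(z)\text{ lies between }w(x)\text{ and }w(y)\text{, inclusive}\}}.$$
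We first bound its total mass. Fix $x$, and list the solutions of weight at least $w(x)$ in nondecreasing order of weight as $y_1=x,y_2,\dots$. Let $s_j=\mu(y_1)+\dots+\mu(y_j)$. The denominator of $K(x,y_j)$ is at least $s_j$, and
$$\sum_j\frac{\mu(y_j)}{s_j}\le1+\ln\frac1{\mu(x)}\le1+N\ln(N+1)\le2N^2.$$
The same holds for the solutions of weight at most $w(x)$. Hence $\sum_{x,y}K(x,y)\le4N^2$.

Let $V$ be the sum of $K(x,y)$ over pairs with $x_i=0$, $y_i=1$ and $a(x)=a(y)$. For a fixed pair with $x_i=0$ and $y_i=1$, at most one value of $a_i$ gives $a(x)=a(y)$. Therefore $\mathbb EV\le4N^2Q^{-d}$.

Now put
$$u_P^b=\mu\{x\in\mathcal N(B):a(x)=P,\ x_i=b\},\qquad \pi_P=\mu\{z:w(z)\in I_P\}.$$
If $x,y\in\mathcal N(B)$ both have rounded profit $P$, their weights lie in $I_P$, so $K(x,y)\ge\mu(x)\mu(y)/\pi_P$. Thus $V\ge\sum_{P:\pi_P>0}u_P^0u_P^1/\pi_P$. By Cauchy–Schwarz and Lemma 3.3(d),
$$\mathrm{err}^2=\Big(\sum_P\min\{u_P^0,u_P^1\}\Big)^2\le\Big(\sum_P\sqrt{u_P^0u_P^1}\Big)^2\le V\sum_P\pi_P\le V\,dN^dQ^{d-1}.$$
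So $\mathbb E\,\mathrm{err}^2\le4dN^{d+2}/Q\le Q^{-9/10}$, and Markov's inequality finishes the proof. ∎

Consider a sequence $i_1,\dots,i_m$ of distinct items and a grid measure $\mu$ on them. Call *position $j$ ambiguous* if $i_j$ is ambiguous for the suffix $\{i_j,\dots,i_m\}$ with the marginal of $\mu$ on that suffix. Let $\mathcal G$ be the event that, for every such sequence with $m\ge dL$ and every grid measure, fewer than $m/2$ positions are ambiguous.

**Lemma 3.5.** $\Pr[\mathcal G]\ge1-\exp(-dL^2/10)$.

*Proof.* Fix the sequence and the measure, and reveal $a_{i_m},\dots,a_{i_1}$ in this order. By Lemma 3.4, any given $\lceil m/2\rceil$ positions are all ambiguous with probability at most $Q^{-m/5}$. There are at most $N^m$ sequences, $N^m$ grid measures and $2^m$ sets of positions. The failure probability is thus at most
$$\sum_{m\ge dL}(2N^2Q^{-1/5})^m\le\sum_{m\ge dL}Q^{-m/6}\le Q^{-dL/10}.\qquad∎$$

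The rest of the proof is deterministic.

### 3.4 Nearly Optimal Solutions Are Correlated

The event $\mathcal G$ limits the *number* of ambiguous items, but a few items might carry most of the entropy of a distribution. The next proof deals with this by passing to an extremal distribution and ordering the items by entropy.

**Lemma 3.6.** *Assume $\mathcal G$. If $E\subseteq\mathcal N(B)$ and $|E|\ge Q^{8d}$, then the uniform distribution on $E$ has total correlation at least $L/40$.*

*Proof.* Suppose not. Let $\theta=L/(10\ln|E|)$, so that $\theta\le1/(80d)$ and $|E|^\theta=Q^{1/10}$. For a distribution $\nu$ on $E$, let $x\sim\nu$ and $Y=a(x)$, and let $m(\nu)$ be the number of nonconstant coordinates of $x$. Define
$$\Psi(\nu)=\theta\big(H(x)-2H(Y)\big)-\mathrm{TC}(\nu)-\frac{m(\nu)}N.$$
We always have $2H(Y)\le4dL\le\frac12\ln|E|$. So the uniform distribution has $\Psi\ge L/20-L/40-1\ge L/80$.

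The function $\Psi$ is upper semicontinuous on the simplex. From now on, let $\nu$ be a maximizer and let $m=m(\nu)$. Then
$$m\ge H(x)\ge L/(80\theta)\ge dL.$$
Rename the nonconstant coordinates $1,\dots,m$ so that their entropies satisfy $0<h_1\le\dots\le h_m$. Let $\mu$ be the product of the marginals of $\nu$.

*Step 1: a pointwise comparison with $\mu$.* On distributions with the same support as $\nu$, the count $m$ is constant, and
$$\Psi+\frac mN=(1+\theta)H(x)-2\theta H(Y)-\sum_iH(x_i)$$
is differentiable. Up to a constant independent of $z$, its derivative with respect to $\nu(z)$ is
$$\psi(z)=-(1+\theta)\ln\nu(z)+2\theta\ln\Pr[Y=a(z)]+\ln\mu(z).$$
By maximality, $\psi$ is constant on the support. Its mean under $\nu$ is $\Psi(\nu)+m/N\ge0$. The middle term of $\psi$ is nonpositive, so
$$\mu(z)\ge\nu(z)^{1+\theta}\qquad\text{for all }z\in\operatorname{supp}\nu. \tag{2}$$

*Step 2: every set of coordinates stays uncertain given $Y$.* Let $\emptyset\ne D\subseteq[m]$. Replace $\nu$ by its conditional distribution given $x_D$, and average over $x_D$. The three terms of $\Psi$ change as follows.

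- The quantity $H(x)-2H(Y)=2H(x\mid Y)-H(x)$ decreases by exactly $2H(x_D\mid Y)-H(x_D)$.
- The total correlation becomes $\sum_{i\notin D}H(x_i\mid x_D)-H(x)+H(x_D)$, so it decreases by at least $\mathrm{TC}(x_D)$.
- The number of nonconstant coordinates decreases by at least one.

The conditional distributions are supported on $E$, so none of them has a larger value of $\Psi$. Hence
$$2\theta H(x_D\mid Y)\ge\theta H(x_D)+\mathrm{TC}(x_D)+\frac1N\ge\theta\sum_{i\in D}h_i+\frac1N.$$
Since $\theta\le1$, this gives
$$H(x_D\mid Y)\ge\frac12\sum_{i\in D}h_i+\frac1{2N}. \tag{3}$$

*Step 3: most coordinates can be decoded.* By (1), choose a grid measure $\mu'$ on $[m]$ with $\mu\le e\mu'$ on these coordinates. Let $A$ be the set of ambiguous positions of the sequence $1,\dots,m$ under $\mu'$. By $\mathcal G$, we have $|A|<m/2$.

Fix $j\notin A$, let $B_j=\{j,\dots,m\}$, and let $f_j$ be an optimal decoder for item $j$ on $B_j$. Define
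$$F=\{z\in\operatorname{supp}\nu:\ z_j\ne f_j(a(z_{B_j}))\}.$$
Every $z\in F$ has $z_{B_j}\in\mathcal N(B_j)$ by Lemma 3.3(b), so $\mu(F)\le eQ^{-1/4}$. Hölder's inequality and (2) give
$$\nu(F)^{1+\theta}\le|F|^\theta\sum_{z\in F}\nu(z)^{1+\theta}\le Q^{1/10}\mu(F)\le eQ^{-3/20}.$$
Thus $\nu(F)\le Q^{-1/10}$.

The value $a(x_{B_j})$ is determined by $Y$ and $x_1,\dots,x_{j-1}$, because the coordinates outside $[m]$ are constant. The binary entropy of $q$ is at most $2\sqrt q$, so Fano's inequality yields
$$H(x_j\mid Y,x_1,\dots,x_{j-1})\le2Q^{-1/20}\le\frac1{2N^2}.$$
For $j\in A$, the same conditional entropy is at most $h_j$. By the chain rule, for every $j\le m$,
$$H(x_{[j]}\mid Y)\le\sum_{i\in A,\ i\le j}h_i+\frac1{2N}. \tag{4}$$

*Step 4: the contradiction.* Comparing (4) with (3) for $D=[j]$ shows that all the partial sums
$$s_j=\sum_{i\le j}\big(\mathbb I[i\in A]-\tfrac12\big)h_i$$
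are nonnegative. The sequence $1/h_j$ is positive and nonincreasing, so summation by parts gives
$$|A|-\frac m2=\frac{s_m}{h_m}+\sum_{j<m}s_j\Big(\frac1{h_j}-\frac1{h_{j+1}}\Big)\ge0.$$
This contradicts $|A|<m/2$. ∎

Because near optimality passes to restrictions, Lemma 3.6 can be amplified to a linear bound for arbitrary distributions.

**Lemma 3.7.** *Assume $\mathcal G$. For every $B$, every random vector $x$ with values in $\mathcal N(B)$ satisfies*
$$\sum_{i\in B}H(x_i)\le1000d\,\big(\mathrm{TC}(x)+L\big).$$

*Proof.* We first show that for every $S\subseteq[N]$ and every grid measure $\mu$ on $S$,
$$\mu\{z\in\mathcal N(S):\mu(z)\le Q^{-9d}\}\le Q^{-1/50}. \tag{5}$$
Partition this set by the value of $\lfloor\ln(1/\mu(z))\rfloor$. There are at most $2N^2\le Q^{1/500}$ classes. If (5) fails, some class $E$ has $\mu(E)\ge Q^{-0.022}$, and hence $|E|\ge Q^{8d}$. Every $z\in E$ has $\mu(z)\ge\mu(E)/(e|E|)$, so
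$$\mathrm{TC}(\mathrm{Unif}(E))\le D_{\mathrm{KL}}(\mathrm{Unif}(E)\,\|\,\mu)\le1+0.022L<L/40.$$
This contradicts Lemma 3.6.

Next, let $\mu$ be a grid measure on $B$. We claim that for every integer $j\ge0$,
$$\mu\{z\in\mathcal N(B):\mu(z)\le Q^{-10dj}\}\le(NQ^{-1/50})^j\le Q^{-j/60}. \tag{6}$$
Read the coordinates of such a $z$ in a fixed order. Close a block as soon as the product of its coordinate probabilities is at most $Q^{-9d}$. Each coordinate probability is at least $1/(N+1)$, so every block, closed or not, has probability greater than $Q^{-10d}$. At least $j$ blocks are therefore closed.

There are at most $N^j$ choices for the endpoints of the first $j$ blocks. For a fixed choice, the restriction of $z$ to each block lies in the event of (5), by Lemma 3.3(b). These $j$ events are independent under $\mu$, which proves (6).

Put $\kappa=1/(1000d)$. Grouping the solutions according to $Q^{-10d(j+1)}<\mu(z)\le Q^{-10dj}$, we obtain
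$$\sum_{z\in\mathcal N(B)}\mu(z)^{1-\kappa}\le\sum_{j\ge0}Q^{-j/60}Q^{(j+1)/100}\le2Q^{1/100}.$$

Now let $\mu$ be the grid measure that (1) provides for the product of the marginals of $x$. Then $\mathbb E\ln(1/\mu(x))\le\sum_iH(x_i)+1$. Jensen's inequality gives
$$H(x)\le(1-\kappa)\,\mathbb E\ln\frac1{\mu(x)}+\ln\sum_{z\in\mathcal N(B)}\mu(z)^{1-\kappa}\le(1-\kappa)\sum_iH(x_i)+L.$$
Rearranging proves the lemma. ∎

### 3.5 Proof of Theorem 3.2

Fix $B\subseteq[N]$ and $P\in\Gamma$ such that $T=\{z\in\mathcal N(B):a(z)=P\}$ is nonempty. Let $x$ be uniform on $T$.

**Lemma 3.8.** *For every $S\subseteq B$, we have $I(x_S;x_{B\setminus S})\le4dL$.*

*Proof.* For $u\in\{0,1\}^S$, let $r_S(u)$ be the number of $u'\in\{0,1\}^S$ with $a(u')=a(u)$ and $w(u')\le w(u)$. Among the vectors with a given rounded profit, the $j$th lightest has $r_S\ge j$. Hence
$$\sum_u\frac1{r_S(u)}\le|\Gamma|(1+N\ln2)\le Q^{2d}.$$
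Jensen's inequality gives $H(x_S)\le\mathbb E\ln r_S(x_S)+2dL$, and likewise for $B\setminus S$.

By Lemma 3.3(c), combining any vector counted by $r_S(x_S)$ with any vector counted by $r_{B\setminus S}(x_{B\setminus S})$ yields an element of $T$. The product of the two counts is therefore at most $|T|$. Adding the two entropy bounds gives
$$H(x_S)+H(x_{B\setminus S})\le\ln|T|+4dL=H(x)+4dL.\qquad∎$$

Now assume $\mathcal G$. Let $m=|B|$ and $k=\lfloor m/2\rfloor$; we may assume $m\ge2$. Take a uniformly random ordering $\pi$ of $B$, and let
$$\delta_j=\mathbb E_\pi\,H\big(x_{\pi(j)}\mid x_{\pi(1)},\dots,x_{\pi(j-1)}\big).$$
The $\delta_j$ sum to $\ln|T|$. They are nonincreasing, by symmetry and because conditioning reduces entropy. Let $\Delta_+$ be the sum of the first $k$ of them, and $\Delta_-$ the sum of the last $k$.

Let $R$ consist of the first $k$ items of $\pi$, and $S$ of the next $k$. By symmetry, $\mathbb E_\pi H(x_R)=\Delta_+$ and $\mathbb E_\pi H(x_R\mid x_{B\setminus R})=\Delta_-$. Lemma 3.8 then gives
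$$\Delta_+-\Delta_-\le4dL.$$

For every $\pi$ and every value of $x_R$, the conditional distribution of $x_S$ is supported on $\mathcal N(S)$. The sum of its marginal entropies averages to $k\delta_{k+1}$. Its total correlation averages to
$$k\delta_{k+1}-(\delta_{k+1}+\dots+\delta_{2k})\le\Delta_+-\Delta_-\le4dL.$$
Applying Lemma 3.7 to each conditional distribution and averaging, we get $\Delta_-\le k\delta_{k+1}\le5000d^2L$. Therefore
$$\ln|T|\le\Delta_++\Delta_-+\ln2\le10000d^2L+4dL+1.$$

Summing over the at most $Q^{2d}$ values of $P$ gives $|\mathrm{Par}(B)|\le|\mathcal N(B)|\le Q^{11000d^2}$. On $\mathcal G$ this holds for every $B$, so Lemma 3.5 completes the proof. ∎

## 4 Hardness for General Feasible Sets

In this section $d=1$, and the feasible solutions are the independent sets of a forest. The forest, the nonnegative integer weights and the capacity are fixed in advance, so only the profits are adaptive. As in [BV06], an algorithm may read as many binary digits of the profits as it needs.

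**Theorem 4.1 (Conflict forests).**

*(a) For infinitely many $n$, there are a weighted forest on $n$ items and an adaptive $n^{-2}$-smooth adversary for which, with probability at least $9/10$, there are $2^{\Omega(\sqrt n)}$ Pareto-optimal independent sets.*

*(b) Suppose a randomized polynomial-time algorithm solves knapsack with a conflict forest with probability at least $2/3$ against every adaptive $n^{-2}$-smooth adversary. Then $\mathsf{NP}=\mathsf{RP}$.*

### 4.1 The Existing Approach and Its Reliance on Independence

With independent profits, the best solution usually beats the second best by an inverse polynomial [BV06]. It then suffices to round the profits to logarithmically many digits and run a pseudopolynomial algorithm, which exists for forests [PS09].

An adaptive adversary can first create two sets of items whose profits differ by a prescribed, exponentially small amount. It can then use later items to make these two sets the only sensible alternatives. The noise in the later items cancels, because both alternatives use the same later items.

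### 4.2 The Construction

Let $b_1,\dots,b_m,\tau$ be a Subset Sum instance with target $\tau$. After padding with zeros, we may assume that $m$ is large and that all these numbers are integers in $[0,2^m)$. Put
$$k=2m,\qquad M=2^k,\qquad n=m(2k+1).$$
For large $m$ we have $n2^m\le M$. Let $\Lambda$ be the power of two in $[(k+5)M,\,2(k+5)M)$.

The $i$th tree has a center $c_i$ and paths $c_i-y_{ij}-z_{ij}$ for $j\in[k]$. The weights and the capacity are
$$w(c_i)=nb_i,\qquad w(y_{ij})=0,\qquad w(z_{ij})=2M,\qquad W=mkM+n\tau.$$

Item $v$ has profit $(a(v)+\xi_v)/\Lambda\in[0,1]$, where the $\xi_v$ are independent and uniform on $[0,1)$. In the *planted distribution*, the integers $a(v)$ are generated independently for each tree as follows.

1. Draw each $a(y_{ij})$ uniformly from $\{0,\dots,M-1\}$.
2. Draw a uniform set $J_i\subseteq[k]$ of size $k/2$, and put $a(c_i)=nb_i+\sum_{j\in J_i}a(y_{ij})$.
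3. Draw $a(z_{ij})$ uniformly from $\{0,\dots,M-1\}$ if $j\in J_i$, and from $\{4M,\dots,5M-1\}$ otherwise.

**Lemma 4.2.** *Suppose some subset of the $b_i$ sums to $\tau$. For every outcome of the planted distribution, every optimal solution $x$ has $w(x)=W$ and $\sum_{i:c_i\in x}b_i=\tau$.*

*Proof.* Define the *excess* of a set of items by $\mathrm{ex}(x)=a(x)-w(x)$. Call $x$ *canonical* if, in every tree, it consists of the leaves $z_{ij}$ with $j\notin J_i$ together with either $c_i$ or $\{y_{ij}:j\in J_i\}$. The two options have equal excess, so all canonical sets have the same excess $\mathrm{ex}^*$.

A leaf $z_{ij}$ has excess below $-M$ if $j\in J_i$, and at least $2M$ otherwise. Each $y_{ij}$ has excess in $[0,M)$. An independent set that contains $c_i$ contains no $y_{ij}$, and one that omits $c_i$ contains at most one vertex of each pair $\{y_{ij},z_{ij}\}$.

Comparing pair by pair with the corresponding canonical option shows that every independent set has excess at most $\mathrm{ex}^*$. It also shows that the excess is at most $\mathrm{ex}^*-M$ unless the set has exactly the canonical leaves.

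By assumption, some canonical set has weight $W$, and its profit is at least $(W+\mathrm{ex}^*)/\Lambda$. An optimal $x$ therefore has
$$w(x)+\mathrm{ex}(x)=a(x)>W+\mathrm{ex}^*-n.$$
Since $w(x)\le W$ and $\mathrm{ex}(x)\le\mathrm{ex}^*$, we get $\mathrm{ex}(x)>\mathrm{ex}^*-n$ and $w(x)>W-n$. The first inequality forces the canonical leaves, so $w(x)=mkM+n\sum_{i:c_i\in x}b_i$. The second then forces $w(x)=W$. ∎

**Lemma 4.3.** *The planted distribution of the profits is within total variation distance $1/10$ of the distribution produced by an adaptive $n^{-2}$-smooth adversary.*

*Proof.* Reveal all the $y_{ij}$, then all the centers, and then all the leaves. The profits of the $y_{ij}$ are independent, with density $\Lambda/M\le2(k+5)\le n^2$. The same holds for the leaves, given the sets $J_i$ and the earlier profits.

Given the $y_{ij}$, the centers are independent. Let $\rho_i$ be the conditional density of the profit $p(c_i)$, with $J_i$ averaged out. If $J'$ is an independent copy of $J_i$, then
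$$\mathbb E\,\rho_i(p(c_i))=\Lambda\Pr\Big[\sum_{j\in J_i}a(y_{ij})=\sum_{j\in J'}a(y_{ij})\Big]\le\Lambda\left(\binom k{k/2}^{-1}+\frac1M\right)\le2(k+5)(k+2).$$
The last step uses $\binom k{k/2}\ge M/(k+1)$. By Markov's inequality, for large $m$,
$$\sum_i\mathbb E\int(\rho_i-n^2)_+\le\sum_i\Pr\big[\rho_i(p(c_i))>n^2\big]\le\frac{2m(k+5)(k+2)}{n^2}\le\frac1{10}.$$

The adversary draws the $y_{ij}$ as in the planted distribution. For $c_i$, it truncates $\rho_i$ at $n^2$ and spreads the removed mass over $[0,1]$ without exceeding that bound. It then samples $J_i$ from its planted conditional law given the profits so far, choosing arbitrarily if that law is undefined. Finally, it draws the leaves by rule 3.

This adversary is $n^{-2}$-smooth. Only the conditional laws of the centers have changed, so the last display bounds the total variation distance. ∎

### 4.3 Proof of Theorem 4.1

For (a), take $b_i=2^{i-1}$. Every $\tau\in\{0,\dots,2^m-1\}$ is a subset sum, and the planted distribution does not depend on $\tau$. For each capacity, some optimal solution is Pareto optimal. By Lemma 4.2, every planted outcome therefore has Pareto-optimal solutions of $2^m$ distinct weights. Since $n=m(4m+1)$, Lemma 4.3 gives the claim.

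For (b), sample the planted instance for a given Subset Sum instance. This takes polynomial time, with the digits of the $\xi_v$ generated on demand. Run the algorithm, and accept if the numbers $b_i$ of the centers it selects sum to $\tau$.

A no-instance is never accepted. By Lemmas 4.2 and 4.3, a yes-instance is accepted with probability at least $2/3-1/10>1/2$. Hence Subset Sum is in $\mathsf{RP}$. ∎

## A Other Related Work

**Pareto sets.** For independent coefficients with densities at most $\phi$, the expected size of the Pareto set is $O(n^2\phi)$ when $d=1$ [BRV07]. For fixed $d$ it is $O(n^{2d}\phi^{d(d+1)/2})$ [MO11], and $O(n^{2d}\phi^d)$ if the densities are quasiconcave [BR15]. These bounds are much sharper than ours where they apply. See [Rög20] for a survey.

**Dependent inputs.** An adaptive smooth sequence is a continuous form of the block sources of Chor and Goldreich [CG88]. The adversary implicit in Theorem 3.2, which edits a random instance after seeing it, is in the spirit of semirandom models [FK01].

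**Techniques.** Conditioning on random coordinates to reduce correlation is known as pinning or correlation rounding [Mon08, RT12]. The idea of optimizing an entropy functional and testing the optimizer against its own conditionings appears, for a different functional, in [GGMT25]. Lemma 3.8 is an entropy counterpart of the approximation of knapsack constraints by narrow branching programs [GKM+11]. The collision estimate in Lemma 4.3 is the standard hashing property of dense random subset sums [IN96].
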